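\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Optimal Perturbation Bounds for Low-Rank Inverse Approximations without a Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$p$ approximation of the inverse of a positive definite matrix $A$ often has to be computed from a noisy copy $\tilde A=A+E$. Tran and Vishnoi bounded the resulting error $\|(\tilde A^{-1})_p-A_p^{-1}\|$ when $4\|E\|$ is at most both the smallest eigenvalue and the eigengap at the truncation point. We remove the gap condition, lower the constants, and replace $\|E\|$ by the norms of compressions of $E$ to spectral windows of $A$. For Gaussian noise we determine the expected relative error, capped at one, up to absolute constants, for every spectrum, rank and noise level. The same formula holds for noise with independent sub-Gaussian entries of comparable variances throughout the range of the earlier theorem. For a linearly growing spectrum, the error bound improves by a factor of $\sqrt n$ and the admissible noise level by a factor of $\sqrt{n/\log n}$, and both gains are best possible. The main ingredient is a two-sided, dimension-free form of the Davis--Kahan theorem for Gaussian perturbations of an arbitrary symmetric matrix.
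\end{abstract}

\section{Introduction}

Many solvers and preconditioners keep only the dominant part of a matrix inverse. Let $A=\sum_{i=1}^n\lambda_iu_iu_i^\top$, with $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal $u_i$. The dominant part of rank $p$ is
\[
A_p^{-1}=\sum_{i>n-p}\lambda_i^{-1}u_iu_i^\top .
\]
If only $\tilde A=A+E$ is available, one computes $(\tilde A^{-1})_p$ instead. \emph{Which features of the spectrum decide the size of the error, and at what noise level is all accuracy lost?}

Let $\delta=\lambda_{n-p}-\lambda_{n-p+1}$. Using contour integrals, Tran and Vishnoi \cite[Theorem~2.1]{TV} proved that
\begin{equation}\label{eq:TV}
\|(\tilde A^{-1})_p-A_p^{-1}\|\le\frac{4\|E\|}{\lambda_n^2}+\frac{5\|E\|}{\lambda_{n-p}\delta}
\qquad\text{if }4\|E\|\le\min\{\lambda_n,\delta\}.
\end{equation}
For the worst $E$ of a given norm, this has the right order. Random noise with entries of size $\sigma$ has norm about $\sigma\sqrt n$, but its compression to a fixed $k$-dimensional subspace has norm only about $\sigma\sqrt k$. Thus \eqref{eq:TV} can lose a power of $n$ in both its hypothesis and its conclusion. The refinement \cite[Theorem~5.2]{TV} takes one such subspace into account, under the same hypothesis.

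\paragraph{Our contributions.}
We first prove a deterministic bound that has no gap condition and measures the noise at every spectral scale (Theorem~\ref{thm:det}). It implies both \eqref{eq:TV} and its refinement. We then find the exact order of the error under Gaussian noise (Theorem~\ref{thm:gauss}). With $x$ the midpoint of the gap, we show that
\[
\EE\min\Big\{1,\frac{\|(\tilde A^{-1})_p-A_p^{-1}\|}{\|A_p^{-1}\|}\Big\}\asymp\min\{1,\Phi\},
\]
where
\begin{equation}\label{eq:Phi}
\Phi:=\sigma\|A^{-1}\|_F+\frac{\sigma^2\tr A^{-1}}{\lambda_n}
+\frac{\lambda_n}{\lambda_{n-p}}\min\big\{1,\sigma\|(A-xI)^{-1}\|_F\big\}.
\end{equation}
The implied constants are absolute and $\sigma$ is unrestricted. Theorem~\ref{thm:sub} treats sub-Gaussian noise. Theorem~\ref{thm:proj} gives the exact order of the perturbation of the underlying eigenspace.

\paragraph{Related work.}
The bounds of \cite{TV} are the strongest we know of for low-rank inverses; low-rank approximation of $A$ itself is studied in \cite{TVV}. More is known about eigenspaces, starting with Davis and Kahan \cite{DK}. Jirak and Wahl \cite{JW} and Tran and Vu \cite{TVu} obtain finer bounds by measuring the noise against the eigenvectors of $A$, and Theorem~\ref{thm:det} follows this principle. For $A$ of low rank, see O'Rourke, Vu and Wang \cite{OVW} for Gaussian noise, and Liu, Wang and Wang \cite{LWW} for noise with unequal variances.

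The closest predecessor of Theorem~\ref{thm:proj} is due to Zhong \cite[Corollary~2.1]{Zhong}. For a matrix of any rank, that result bounds the rotation of the leading eigenvector by $C\sigma\sqrt{\log n}\,(\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2})^{1/2}$, under a dimension-dependent assumption on the gaps. For Gaussian noise we remove the logarithm and the assumption, allow eigenspaces of any dimension, and prove a matching lower bound.

Several of our tools are borrowed. Gaussian integration by parts combined with the Poincar\'e inequality is a standard way to study resolvents \cite{PS}. The spectral shift in Section~\ref{sec:upper} comes from the subordination formula for free convolution with a semicircle law \cite{Biane}. The idea of deriving eigenspace lower bounds from rotation equivariance, used in Section~\ref{sec:lowerP}, is taken from Wahl \cite{Wahl}.

\section{Theoretical results}\label{sec:results}

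\paragraph{Setup.}
Let $A$ be positive definite (PD), let $E$ be real symmetric, and let $1\le p<n$. We assume $\delta>0$ only so that $A_p^{-1}$ is unambiguous. The matrix $(\tilde A^{-1})_p$ keeps the $p$ eigenvalues of $\tilde A^{-1}$ of largest modulus, with ties broken arbitrarily. Set
\[
\err:=\|(\tilde A^{-1})_p-A_p^{-1}\|,\qquad \rel:=\min\{1,\lambda_n\err\},\qquad
x:=\frac{\lambda_{n-p}+\lambda_{n-p+1}}2,\qquad \gamma:=\|(A-x)^{-1}\|_F,
\]
with $\err=\infty$ if $\tilde A$ is singular. Since $\|A_p^{-1}\|=1/\lambda_n$, the quantity $\rel$ is the relative error capped at one. Let $P$ and $\tilde P$ be the spectral projectors of $A$ and $\tilde A$ for their $p$ smallest eigenvalues, and let $Q=I-P$.

Scalars stand for multiples of the identity, and $\one\{B\in S\}$ is the spectral projector of $B$ for the set $S$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Appendix~\ref{app} states the classical facts that we use.

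\paragraph{Localized noise.}
For $w\in\{0,x\}$, let $d_w$ be the distance from $w$ to the spectrum of $A$. Thus $d_0=\lambda_n$ and $d_x=\delta/2$. A \emph{scale} is a number $L=2^\ell d_w$ with $\ell=0,1,2,\dots$. Define
\[
\Pi_L:=\one\{|A-w|<2L\},\qquad \Delta_L:=\one\{L\le|A-w|<2L\},\qquad e(L):=\|\Pi_LE\Pi_L\|,
\]
and, summing over all scales,
\[
\alpha_w:=\Big(\sum_L\frac{e(L)^2}{L^2}\Big)^{1/2},\qquad
\beta_w:=\frac1{d_w}\sum_L\frac{e(L)^2}{L},\qquad \Psi_w:=\alpha_w+\beta_w .
\]

\paragraph{Main results.}

\begin{theorem}[\bf Deterministic bound without a gap condition]\label{thm:det}
Let $A$ be PD and $E$ symmetric.
\begin{enumerate}
\item[(a)] If $4\|E\|\le\lambda_n$, then
$\displaystyle \err\le\frac{2\|E\|}{\lambda_n^2}+\frac{3\|E\|}{\lambda_{n-p}\delta}$.
\item[(b)] If $\Psi_0<1/2$, then $\tilde A$ is PD and
$\displaystyle \err\le\frac{5\Psi_0}{(1-2\Psi_0)\lambda_n}+\frac{\min\{1,32\Psi_x\}}{\lambda_{n-p}}$.
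\end{enumerate}
\end{theorem}

Part (a) is an elementary sharpening of \eqref{eq:TV}. Part (b) can apply when $\|E\|$ is far larger than both $\lambda_n$ and $\delta$.

A \emph{GOE matrix} $W$ is symmetric, with independent entries $W_{ij}\sim N(0,1)$ for $i<j$ and $W_{ii}\sim N(0,2)$.

\begin{theorem}[\bf Exact order under Gaussian noise]\label{thm:gauss}
Let $A$ be PD, let $\sigma>0$, and let $E=\sigma W$ with $W$ a GOE matrix. With $\Phi$ as in \eqref{eq:Phi},
\[
c\min\{1,\Phi\}\le\EE\,\rel\le C\min\{1,\Phi\}.
\]
Moreover, for every $t\ge1$, with probability at least $1-Ce^{-t^2}$,
\[
\rel\le C\Big(\Phi+\frac{t\sigma}{\lambda_n}+\frac{t\sigma\lambda_n}{\lambda_{n-p}\delta}\Big).
\]
\end{theorem}

Hence, along any sequence of instances, the relative error tends to zero in probability \emph{if and only if} $\Phi\to0$. The first term of $\Phi$ is the first-order fluctuation of the inverse. The second comes from the downward shift of the smallest eigenvalues, and can dominate only when $\sigma\sqrt n>\lambda_n$. The third is the cost of rotating the retained eigenspace.

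\paragraph{Comparison to the Tran--Vishnoi bounds.}
Suppose that $4\|E\|\le\min\{\lambda_n,\delta\}$. Since $e(L)\le\|E\|$, we have $\Psi_0<0.42$ and $\Psi_w\le\frac32\sum_Le(L)/L$. As in \cite{TV}, let $r$ be the least integer with $\lambda_{n-r}\ge2\lambda_{n-p+1}$, and let $\mu=\max_{i,j>n-r}|u_i^\top Eu_j|$. For both values of $w$ we have $\lambda_{n-r}-w\ge\lambda_{n-r}/4$, so $e(L)\le r\mu$ whenever $L\le\lambda_{n-r}/8$. Theorem~\ref{thm:det}(b) therefore gives
\[
\err\le C\Big(\frac{\|E\|}{\lambda_n\lambda_{n-r}}+\frac{r\mu}{\lambda_n^2}+\frac{r\mu}{\lambda_{n-p}\delta}\Big).
\]
This is \cite[Theorem~5.2]{TV} with $r$ in place of $r^2$.

The gain is larger when the spectrum has many scales. Take $\lambda_{n+1-j}=ja$ for $1\le j\le n$, a fixed $p$, and Gaussian noise. Both bounds of \cite{TV} require $\sigma=O(a/\sqrt n)$, and they give a relative error of order $\sqrt n\,\sigma/a$. On the other hand,
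\[
\Phi\asymp\frac\sigma a+\frac{\sigma^2\log n}{a^2}.
\]
So the true relative error in that range is of order $\sigma/a$, and it tends to zero exactly when $\sigma=o(a/\sqrt{\log n})$.

\section{Proof overview and proof of Theorem \ref{thm:det}}\label{sec:det}

The argument has three steps. Step 1 reduces the problem, from above and from below, to the perturbation $D:=\tilde A^{-1}-A^{-1}$ of the full inverse and the perturbation of one projector. Step 2 bounds $D$ by completing a square. Step 3 bounds the projector by solving Sylvester equations at each scale and gluing the solutions. The Gaussian theorem uses the same steps, with a more careful choice of equations in Step 3.

\paragraph{Step 1: Separating inversion from truncation.}

\begin{lemma}[\bf Two-sided reduction]\label{lem:split}
Let $\tilde A$ be invertible, and let $\hat P$ be the projector onto the range of $(\tilde A^{-1})_p$. Put $\hat Q=I-\hat P$ and $\theta=\|\hat P-P\|$. Then
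\[
\max\Big\{\frac{\|DP\|}2,\frac{\theta}{\lambda_{n-p+1}}\Big\}\le\err\le
\sqrt2\,\|D\|+\theta\max\Big\{\frac1{\lambda_{n-p}},\|\tilde A^{-1}\hat Q\|\Big\}.
\]
\end{lemma}

\begin{proof}
By Fact~\ref{f:proj}, $\|Q\hat P\|=\|P\hat Q\|=\theta$. Let $X=\tilde A^{-1}\hat P-A^{-1}P$, so that $\err=\|X\|$. Computing $PX$ and $QX$ separately gives
\[
X=\big(PD+QD\hat P\big)+\big(A^{-1}Q\hat P-P\hat Q\tilde A^{-1}\big).
\]
The two terms in the first bracket have orthogonal ranges, so their sum has norm at most $\sqrt2\|D\|$. Those in the second bracket have orthogonal ranges and orthogonal row spaces, so the norm of that bracket is the larger of their norms. This proves the upper bound.

From $\hat QXP=-\hat QPA^{-1}$ we get $\theta\le\lambda_{n-p+1}\err$. Next, $QX\hat P=Q\hat P\tilde A^{-1}$, and the singular values of $\tilde A^{-1}$ on the range of $\hat P$ are at least $\|\tilde A^{-1}\hat Q\|$. Hence $\theta\|\tilde A^{-1}\hat Q\|\le\err$. The identity $DP=XP+\tilde A^{-1}\hat QP$ now gives $\|DP\|\le2\err$.
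\end{proof}

If $\tilde A$ is PD, then $\hat P=\tilde P$. This already proves Theorem~\ref{thm:det}(a), as follows. When $4\|E\|\le\lambda_n$, Weyl's inequality and $D=-\tilde A^{-1}EA^{-1}$ give
\[
\|D\|\le\frac{4\|E\|}{3\lambda_n^2},\qquad \|\tilde A^{-1}\hat Q\|\le\frac4{3\lambda_{n-p}}.
\]
Also $\theta\le2\|E\|/\delta$. This is trivial if $\|E\|\ge\delta/2$, and otherwise Fact~\ref{f:syl} gives $\|Q\tilde P\|\le\|E\|/(\delta-\|E\|)$. Part (a) follows because $4\sqrt2/3<2$ and $8/3<3$.

\paragraph{Step 2: Bounding the full inverse.}
Use the scales at $w=0$, write $\alpha=\alpha_0$ and $\beta=\beta_0$, and assume $\Psi_0<1/2$. Let
\[
T:=\sum_L\Delta_LE\big(\Pi_L-\tfrac12\Delta_L\big),\qquad N:=A^{-1}T .
\]
Then $E=T+T^\top$ and $\|\Delta_LT\|\le e(L)$. The $\Delta_L$ have orthogonal ranges, so $\|N\|\le\alpha$ and $\|A^{-1/2}T\|^2\le\beta\lambda_n$. Moreover,
\[
\tilde A=A'-T^\top A^{-1}T,\qquad\text{where }A':=(I+N)^\top A(I+N).
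\]
Put $b=(1-\alpha)^2$. The eigenvalues of $A'$ are at least $b\lambda_n$. Those of $\tilde A$ are therefore at least $(b-\beta)\lambda_n\ge(1-2\Psi_0)\lambda_n>0$. Since $\|(I+N)^{-1}-I\|\le\alpha/(1-\alpha)$, we have
\[
\lambda_n\|A'^{-1}-A^{-1}\|\le\frac1b-1,\qquad
\lambda_n\|\tilde A^{-1}-A'^{-1}\|\le\frac{\beta}{b(b-\beta)}=\frac1{b-\beta}-\frac1b .
\]
Adding these gives $\lambda_n\|D\|\le2\Psi_0/(1-2\Psi_0)$. By Weyl's inequality, $\|\tilde A^{-1}\hat Q\|\le\lambda_{n-p}^{-1}+\|D\|$. As $\theta\le1$ and $2(1+\sqrt2)<5$, Lemma~\ref{lem:split} yields
\begin{equation}\label{eq:step2}
\err\le\frac{5\Psi_0}{(1-2\Psi_0)\lambda_n}+\frac{\|\tilde P-P\|}{\lambda_{n-p}}.
\end{equation}
Distinguishing the cases $\Psi_0\le1/4$ and $\Psi_0>1/4$, we also obtain, for every $E$,
\begin{equation}\label{eq:master}
\rel\le10\min\{1,\Psi_0\}+\frac{\lambda_n}{\lambda_{n-p}}\|\tilde P-P\|.
\end{equation}

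\paragraph{Step 3: Bounding the projector.}
Now use the scales at $w=x$, and write $B=A-x$ and $d=d_x$.

\begin{lemma}[\bf Gluing across scales]\label{lem:glue}
Let $y\in\mathbb R$, $H=B+E-y$ and $\Pi_L'=\one\{|H|<2L\}$. For each scale $L$, let $\omega_L$ be a real function with $|\omega_L(s)-s|\le L/3$ for $|s|<2L$. Put $\rho_L:=\|\Pi_L(B-\omega_L(H))\Pi_L'\|$. Then
\[
\|\tilde P-P\|\le3\Big(\sum_L\frac{\rho_L^2}{L^2}\Big)^{1/2}.
\]
\end{lemma}

Only the values of $\omega_L$ on $(-2L,2L)$ matter here. We use the lemma to show $\|\tilde P-P\|\le32\Psi_x$, and may assume that $\Psi_x<1/32$. Take $y=0$ and $\omega_L(s)=s$, so that $\rho_L=\|\Pi_LE\Pi_L'\|$. For a scale $J\ge4L$, Fact~\ref{f:syl} gives
\[
\|\Delta_J\Pi_L'\|\le\frac{\|\Delta_JE\Pi_L'\|}{J-2L}\le\frac{2\rho_J}J .
\]
Insert $I=\Pi_{2L}+\sum_{J\ge4L}\Delta_J$ between $E$ and $\Pi_L'$. We get
\[
\rho_L\le e(2L)+2S,\qquad\text{where }S:=\sum_J\frac{e(J)\rho_J}J<\infty .
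\]
Substitute this into the definition of $S$. By $e(J)\le e(2J)$ and Cauchy--Schwarz,
\[
S\le\sum_J\frac{e(2J)^2}J+2S\sum_J\frac{e(J)}J\le2\beta_xd+2S\sqrt{2\beta_x}\le2\beta_xd+\frac S2 .
\]
Thus $\rho_L\le e(2L)+8\beta_xd$, and $(\sum_L\rho_L^2/L^2)^{1/2}\le2\alpha_x+8\sqrt{4/3}\,\beta_x\le10\Psi_x$. Lemma~\ref{lem:glue} gives $\|\tilde P-P\|\le30\Psi_x$. Together with \eqref{eq:step2}, this proves Theorem~\ref{thm:det}(b). \qed

\paragraph{Proving the gluing lemma (Lemma \ref{lem:glue}).}
Let $P'=\one\{H<0\}$ and $\rho=(\sum_L\rho_L^2/L^2)^{1/2}$. Sort each pair of an eigenvalue of $B$ and an eigenvalue of $H$ by the scale of the larger modulus. This gives
\[
QP'=\sum_L\one\{L\le B<2L\}\,\one\{-2L<H<0\}+\sum_L\one\{0<B<L\}\,\one\{-2L<H\le-L\}.
\]
In each term of scale $L$, the selected eigenvalues of $B$ exceed the selected eigenvalues of $\omega_L(H)$ by at least $2L/3$. By Fact~\ref{f:syl}, that term has norm at most $3\rho_L/(2L)$. The terms of the first sum have orthogonal ranges, and those of the second have orthogonal row spaces. Hence $\|QP'\|\le3\rho$.

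The same argument with signs reversed gives $\|P(I-P')\|\le3\rho$, so $\|P'-P\|\le3\rho$. If $3\rho\ge1$, the lemma is trivial. Otherwise $P'$ has rank $p$ by Fact~\ref{f:proj}, and therefore $P'=\tilde P$. \qed

\section{Extension to sub-Gaussian noise}\label{sec:sub}

Call a random symmetric matrix $E$ \emph{$\sigma$-sub-Gaussian} if $\Pr(|v^\top Ev|>\sigma t)\le2e^{-t^2/4}$ for all unit vectors $v$ and all $t>0$. The entries need not be independent. Examples include $\sigma W$, and any matrix whose entries on and above the diagonal are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. For $w\in\{0,x\}$, put
\[
\psi_w:=\sigma\|(A-w)^{-1}\|_F+\frac{\sigma^2}{d_w}\sum_{i=1}^n\frac1{|\lambda_i-w|}.
\]
Note that $\psi_0$ is the sum of the first two terms of $\Phi$.

\begin{theorem}\label{thm:sub}
Let $A$ be PD and let $E$ be $\sigma$-sub-Gaussian.
\begin{enumerate}
\item[(a)] $\EE\,\rel\le C\big(\psi_0+\frac{\lambda_n}{\lambda_{n-p}}\min\{1,\psi_x\}\big)$.
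\item[(b)] Suppose also that the entries $E_{ij}$, $i\le j$, are independent and centered with variances at least $\tau\sigma^2>0$, and that $\sigma\sqrt n\le\min\{\lambda_n,\delta\}$. Then $c_\tau\Phi\le\EE\,\rel\le C\Phi$, where $c_\tau>0$ depends only on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k_L$ be the rank of $\Pi_L$. Summing a geometric series for each eigenvalue gives
\begin{equation}\label{eq:count}
\sum_L\frac{k_L}{L^q}\le C\sum_i\frac1{|\lambda_i-w|^q}\qquad(q=1,2).
\end{equation}
Let $t\ge1$. By Fact~\ref{f:net} and a union bound, with probability at least $1-Ce^{-t^2}$ we have $e(L)^2\le C\sigma^2(k_L+\ell+t^2)$ for all $L=2^\ell d_w$. On this event $\Psi_w\le C(\psi_w+t\sigma/d_w+t^2\sigma^2/d_w^2)$, and so
\begin{equation}\label{eq:Psi}
\min\{1,\Psi_w\}\le C(\psi_w+t\sigma/d_w).
\end{equation}
Since $\sigma/d_w\le\psi_w$, integrating the tail gives $\EE\min\{1,\Psi_w\}\le C\min\{1,\psi_w\}$. Now apply \eqref{eq:master} and Step 3.

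(b) By Cauchy--Schwarz, $\psi_0\le2\sigma\|A^{-1}\|_F$ and $\psi_x\le3\sigma\gamma$. So (a) gives the upper bound. For the lower bound, define
\[
M_1=\sum_{j\le n-p}\frac{u_ju_j^\top}{\lambda_j-\lambda_{n-p+1}},\qquad
M_2=\sum_{i>n-p}\frac{u_iu_i^\top}{\lambda_i-\lambda_{n-p}}.
\]
These have norm $1/\delta$. The modulus of each denominator is at most twice the distance from the corresponding eigenvalue to $x$, so
\begin{equation}\label{eq:gamma}
\gamma^2\le4\big(\|M_1\|_F^2+\|M_2\|_F^2\big).
\end{equation}
If $\tilde A$ is singular, then $\rel=1$. Otherwise let $Z=\hat P-P$, as in Lemma~\ref{lem:split}. The commutators $[\tilde A,\hat P]$ and $[A,P]$ vanish, so $[E,P]=-[A,Z]-[E,Z]$. Multiply this by $M_1$ on the left and $u_{n-p+1}$ on the right, or by $M_2$ and $u_{n-p}$. With Lemma~\ref{lem:split}, we obtain
\[
\max\{\|M_1Eu_{n-p+1}\|,\|M_2Eu_{n-p}\|\}\le\Big(1+\frac{2\|E\|}\delta\Big)\theta
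\le\Big(1+\frac{2\|E\|}\delta\Big)\lambda_{n-p}\err .
\]
Similarly, $A^{-1}Eu_n=-\lambda_nA^{-1}\tilde ADu_n$ gives $\|A^{-1}Eu_n\|\le2(1+\|E\|/\lambda_n)\lambda_n\err$.

For unit vectors $u,v$, independence gives $\EE(v^\top Eu)^2\ge\tau\sigma^2\|(uv^\top+vu^\top)/2\|_F^2\ge\tau\sigma^2/2$, and polarization gives $\EE(v^\top Eu)^4\le C\sigma^4$. Summing over the rows of a fixed matrix $M$,
\[
\EE\|MEu\|^2\ge\tfrac12\tau\sigma^2\|M\|_F^2,\qquad \EE\|MEu\|^4\le C\sigma^4\|M\|_F^4 .
\]
By Paley--Zygmund, $\|MEu\|\ge\frac12\sqrt\tau\,\sigma\|M\|_F$ with probability at least $c\tau^2$. By Fact~\ref{f:net}, for a suitable $C_\tau$ the event $\|E\|>C_\tau\sigma\sqrt n$ has probability at most $c\tau^2/2$. Hence $\EE\,\rel$ is at least $c_\tau$ times each of
\[
\sigma\|A^{-1}\|_F,\qquad \frac{\lambda_n}{\lambda_{n-p}}\sigma\|M_1\|_F,\qquad \frac{\lambda_n}{\lambda_{n-p}}\sigma\|M_2\|_F,
\]
all of which are at most one. By \eqref{eq:gamma}, their sum is at least $\Phi/2$.
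\end{proof}

\section{Refinement for Gaussian noise}\label{sec:gauss}

The second term of $\psi_x$ compares the second-order displacement of the eigenvalues with the gap. Under Gaussian noise, eigenvalues on the two sides of the gap are displaced by nearly the same amount, and this term can be removed.

\begin{theorem}[\bf Two-sided Davis--Kahan bound]\label{thm:proj}
Let $A$ be any real symmetric matrix with $\delta>0$, and let $E=\sigma W$ with $W$ a GOE matrix. For every $t\ge1$, with probability at least $1-Ce^{-t^2}$,
\begin{equation}\label{eq:projtail}
\|\tilde P-P\|\le C\sigma\Big(\gamma+\frac t\delta\Big).
\end{equation}
Moreover, $\EE\|\tilde P-P\|\asymp\min\{1,\sigma\gamma\}$.
\end{theorem}

In contrast, both terms of $\psi_0$ are necessary.

\begin{lemma}\label{lem:lowerinv}
In the setting of Theorem~\ref{thm:gauss}, $\EE\,\rel\ge c\min\{1,\psi_0\}$.
\end{lemma}

Both statements are proved in Section~\ref{sec:est}.

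\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The two upper bounds follow from \eqref{eq:master}, from \eqref{eq:Psi} with $w=0$, and from Theorem~\ref{thm:proj}. For the lower bound, Step 2, Markov's inequality and Lemma~\ref{lem:lowerinv} give
\[
\Pr(\tilde A\text{ is not PD})\le2\,\EE\min\{1,\Psi_0\}\le C\min\{1,\psi_0\}\le C\,\EE\,\rel .
\]
When $\tilde A$ is PD, Lemma~\ref{lem:split} gives $\frac{\lambda_n}{\lambda_{n-p}}\|\tilde P-P\|\le\rel$. The left side is always at most one, so $\frac{\lambda_n}{\lambda_{n-p}}\EE\|\tilde P-P\|\le C\,\EE\,\rel$. By Theorem~\ref{thm:proj}, the third term of $\Phi$ is at most $C\,\EE\,\rel$. Lemma~\ref{lem:lowerinv} accounts for the first two terms.
\end{proof}

\section{Gaussian estimates}\label{sec:est}

By scaling and the orthogonal invariance of $W$, we assume throughout this section that $\sigma=1$ and that $A$ is diagonal. We begin with a dimension-free form of the self-consistent equation for the resolvent.

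\begin{lemma}\label{lem:trace}
Let $B$ be real symmetric and let $z\in\mathbb C$ satisfy $\eta:=\Im z\ge2$. Put
\[
G=(B+W-z)^{-1},\qquad m=\EE\tr G,\qquad g=(\EE\|G\|_F^2)^{1/2},\qquad \hat R=(B-z-m)^{-1}.
\]
Then $\Im m=\eta g^2$, $\|\hat R\|_F\le2\min\{1,g\}$ and $|m-\tr\hat R|\le4g/\eta$. Moreover, for $q\ge2$,
\begin{equation}\label{eq:conc}
\big\|\,\|G\|_F-\EE\|G\|_F\big\|_{L^q}\le\frac{C\sqrt q}{\eta^2},\qquad
\|\tr G-m\|_{L^q}\le\frac{C\sqrt q}\eta\,\big\|\,\|G\|_F\big\|_{L^q}.
\end{equation}
\end{lemma}

\begin{proof}
The spectral theorem gives $\Im\tr G=\eta\|G\|_F^2$ and $\|G\|\le1/\eta$. The derivative of $G$ in a direction $V$ is $-GVG$. Thus $\|G\|_F$ is $\eta^{-2}$-Lipschitz in $W$, and for fixed $M$ the gradient of $\tr(MG)$ has norm at most $\|GMG\|_F$. Fact~\ref{f:gauss} now gives \eqref{eq:conc}. With $\hat g=\|\hat R\|_F$, it also gives
\[
\Var(\tr G)\le2g^2/\eta^2,\qquad \Var(\tr\hat RG)\le2\hat g^2/\eta^4 .
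\]
Gaussian integration by parts gives $\EE[WG]=-\EE[(\tr G)G+G^2]$. Taking expectations in $(B+W-z)G=I$, we find
\[
(B-z-m)\,\EE G=I+\EE\big[(\tr G-m)G+G^2\big].
\]
Multiply by $\hat R$, take traces, and use Cauchy--Schwarz:
\[
|m-\tr\hat R|\le\frac{2g\hat g}{\eta^3}+\frac{g\hat g}\eta\le\frac{2g\hat g}\eta .
\]
Since $\Im\tr\hat R=\eta(1+g^2)\hat g^2$, comparing imaginary parts gives $(1+g^2)\hat g^2\le g^2+g\hat g/2$. This implies both $\hat g\le2g$ and $\hat g^2\le1+\hat g/4$. Hence $\hat g\le2\min\{1,g\}$, and the lemma follows.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:proj}}\label{sec:upper}

Let $B=A-x$, $d=\delta/2$ and $\eps=\gamma+t/d$. We may assume that $\eps$ is below a small absolute constant, since otherwise \eqref{eq:projtail} is trivial. In particular, $d\ge1/\eps$ is large. We will apply Lemma~\ref{lem:glue}, whose proof does not use positivity of $A$.

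\paragraph{Choosing the shift.}
Let $R=(B-\ii d)^{-1}$, so that $\|R\|_F\le\eps$. Define real numbers $y,\eta$ by
\[
z=y+\ii\eta:=\ii d-\tr R .
\]
Then $y=-\Re\tr R$ and $\eta=d(1-\|R\|_F^2)\in[d/2,d]$. Apply Lemma~\ref{lem:trace} at this $z$, and put $\zeta=m-\tr R=z+m-\ii d$. The resolvent identity reads $\hat R-R=\zeta\hat RR$, so
\[
|\zeta|\le|m-\tr\hat R|+|\zeta|\,|\tr\hat RR|\le4g/\eta+2\eps|\zeta| .
\]
Hence $|\zeta|\le8g/\eta$. It follows that $\eta g^2=\Im m\le d\eps^2+8g/\eta$. Thus $g^2\le2\eps^2+32\eps^2g$, which gives $g\le2\eps$.

Take $q=2t^2$ in \eqref{eq:conc} and recall that $t/\eta\le2\eps$. The $L^q$ norms of $\|G\|_F$ and $\tr G-\tr R$ are then at most $C\eps$ and $C\eps^2$, respectively. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $H=B+W-y$, and note that $G=(H-\ii\eta)^{-1}$. By Markov's inequality, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:good}
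\sum_i\frac1{\nu_i^2+\eta^2}\le C\eps^2,\qquad
\Big|y+\sum_i\frac{\nu_i}{\nu_i^2+\eta^2}\Big|\le C\eps^2 .
\end{equation}

\paragraph{Splitting at one scale.}
Fix $L=2^\ell d$, let $k_L$ be the rank of $\Pi_L$, and put $v_L=(k_L+\ell+t^2)^{1/2}$. By \eqref{eq:count},
\begin{equation}\label{eq:v}
\sum_L v_L^2/L^2\le C\eps^2,\qquad\text{and in particular}\qquad k_L\le v_L^2\le C\eps^2L^2 .
\end{equation}
With respect to the range of $\Pi_L$ and its (possibly trivial) complement, write
\[
H=\begin{pmatrix}B_0+W_0-y&V^\top\\ V&M\end{pmatrix}.
\]
Here $B_0$ is the restriction of $B$, $W_0$ is a GOE matrix, and $V$ has independent standard normal entries. The matrices $W_0,V,M$ are independent. Define
\[
K=\one\{|M|<4L\},\qquad k_L'=\operatorname{rank}K,\qquad
T=f(M),\quad\text{where }f(s)=s^{-1}\one\{|s|\ge4L\}.
\]
Apply Fact~\ref{f:net} conditionally on $M$, with $S=K$ and with $S=T^{j+1}$. Outside an event of probability $Ce^{-v_L^2}$, we have for all $j\ge0$
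\begin{equation}\label{eq:net}
\begin{gathered}
\|W_0\|\le Cv_L,\qquad \|KV\|\le C\big(\sqrt{k_L'}+v_L\big),\\
\|V^\top T^{j+1}V-\tr T^{j+1}\|\le C(4L)^{-j}\Big(\|T\|_F\sqrt{v_L^2+j}+\frac{v_L^2+j}L\Big).
\end{gathered}
\end{equation}
The failure probabilities sum over all scales to at most $Ce^{-t^2}$. From now on we assume \eqref{eq:good}, and \eqref{eq:net} at every scale.

\paragraph{Constructing $\omega_L$.}
Since $\eta\le L$, for all real $s$ we have
\[
f(s)^2\le\frac2{s^2+\eta^2},\qquad
\Big|f(s)-\frac s{s^2+\eta^2}\Big|\le\frac{4L}{s^2+\eta^2}.
\]
The functions $\one\{|s|<4L\}$, $f^2$ and $f$ have total variation $2$, $1/(4L^2)$ and $1/L$. We transfer their traces from $H$ to $M$ by Fact~\ref{f:inter}. With \eqref{eq:good} and \eqref{eq:v}, this gives
\begin{equation}\label{eq:minor}
k_L'\le\#\{i:|\nu_i|<4L\}+2k_L,\qquad \|T\|_F^2\le C\eps^2,\qquad |y+\tr T|\le C\eps^2L .
\end{equation}
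For each $i$, the sum of $L^{-2}$ over the scales $L>|\nu_i|/4$ is at most $C/(\nu_i^2+\eta^2)$. Therefore
\begin{equation}\label{eq:kprime}
\sum_Lk_L'/L^2\le C\eps^2 .
\end{equation}
For $|s|<2L$, define
\[
\omega_L(s):=s+y+\sum_{j\ge0}\tr(T^{j+1})\,s^j .
\]
For $j\ge1$ we have $|\tr T^{j+1}|\le\|T\|_F^2(4L)^{1-j}$. So the series converges, and by \eqref{eq:minor},
\[
|\omega_L(s)-s|\le|y+\tr T|+4L\|T\|_F^2\le C\eps^2L\le L/3 .
\]

\paragraph{Estimating the residual.}
Let the columns of $\binom XY$ be an orthonormal eigenbasis for the range of $\Pi_L'=\one\{|H|<2L\}$. Let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues of $H$. Then $\rho_L=\|B_0X-X\omega_L(\Lambda)\|$, and
\[
(B_0+W_0-y)X+V^\top Y=X\Lambda,\qquad VX+MY=Y\Lambda .
\]
Multiplying the second equation by $T$ gives $(I-K)Y=-TVX+T(I-K)Y\Lambda$. Since $\|T\|\|\Lambda\|\le1/2$, iteration yields
\[
(I-K)Y=-\sum_{j\ge0}T^{j+1}VX\Lambda^j .
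\]
Substituting this into the first equation, we obtain
\[
B_0X-X\omega_L(\Lambda)=-W_0X-V^\top KY+\sum_{j\ge0}\big(V^\top T^{j+1}V-\tr T^{j+1}\big)X\Lambda^j .
\]
Now use $\|X\|,\|Y\|\le1$ together with \eqref{eq:net}, \eqref{eq:minor} and $1\le v_L\le C\eps L$:
\[
\rho_L\le C\big(v_L+\sqrt{k_L'}\big)+C\sum_{j\ge0}2^{-j}\Big(\eps\sqrt{v_L^2+j}+\frac{v_L^2+j}L\Big)
\le C\big(v_L+\sqrt{k_L'}\big).
\]
By \eqref{eq:v} and \eqref{eq:kprime}, $\sum_L\rho_L^2/L^2\le C\eps^2$. Lemma~\ref{lem:glue} gives $\|\tilde P-P\|\le C\eps$, which is \eqref{eq:projtail}. Since $1/\delta\le\gamma$ and $\|\tilde P-P\|\le1$, integrating the tail also gives
\begin{equation}\label{eq:fourth}
\EE\|\tilde P-P\|\le\big(\EE\|\tilde P-P\|^4\big)^{1/4}\le C\min\{1,\gamma\}.
\end{equation}

\subsection{The lower bound in Theorem \ref{thm:proj}}\label{sec:lowerP}

Write $\theta=\|\tilde P-P\|$, and let $\bar P(A)=\EE\tilde P$, viewed as a function of $A$. For every skew-symmetric $S$, orthogonal invariance gives $\bar P(e^{sS}Ae^{-sS})=e^{sS}\bar P(A)e^{-sS}$. The density of $\tilde A$ is proportional to $\exp(-\|\tilde A-A\|_F^2/4)$. As $\tilde P$ is bounded, we may differentiate this density under the integral at $s=0$. The result is
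\[
\tfrac12\EE\big[\tilde P\,\tr([S,A]W)\big]=[S,\bar P(A)].
\]
Take $j\le n-p<i$ and $S=u_ju_i^\top-u_iu_j^\top$. Then $[S,A]=(\lambda_i-\lambda_j)(u_ju_i^\top+u_iu_j^\top)$, and the $(j,i)$ entry of the identity reads
\[
(\lambda_i-\lambda_j)\,\EE[\tilde P_{ji}W_{ij}]=\EE\tilde P_{ii}-\EE\tilde P_{jj}\ge1-2\,\EE\theta^2 .
\]
The inequality holds because $1-\tilde P_{ii}=\|(I-\tilde P)u_i\|^2\le\theta^2$ and $\tilde P_{jj}=\|\tilde Pu_j\|^2\le\theta^2$.

Suppose that $\EE\theta^2\le1/4$. Cauchy--Schwarz then gives $\EE\tilde P_{ji}^2\ge\frac14(\lambda_j-\lambda_i)^{-2}$. Each row and each column of $Q\tilde PP$ has norm at most $\theta$. Sum over $j$ with $i=n-p+1$, and over $i$ with $j=n-p$. By \eqref{eq:gamma}, we get $\EE\theta^2\ge\gamma^2/32$.

In all cases, then, $\EE\theta^2\ge c\min\{1,\gamma\}^2$. H\"older's inequality $\EE\theta^2\le(\EE\theta)^{2/3}(\EE\theta^4)^{1/3}$ and \eqref{eq:fourth} give $\EE\theta\ge c\min\{1,\gamma\}$. This completes the proof of Theorem~\ref{thm:proj}. \qed

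\subsection{The lower bound for the inverse (Lemma \ref{lem:lowerinv})}

Let $a=\lambda_n$ and $B=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1})$, and write
\[
\tilde A=\begin{pmatrix}M&h\\ h^\top&a+h_0\end{pmatrix}.
\]
Here $M-B$ is a GOE matrix, $h$ is a standard normal vector, $h_0\sim N(0,2)$, and the three are independent. Almost surely $M$ and $\tilde A$ are invertible. With the Schur complement $s=a+h_0-h^\top M^{-1}h$, we have
\[
aDu_n=-\frac as\binom{M^{-1}h}{s/a-1}.
\]
Let $F=(\|M^{-1}h\|^2+(s/a-1)^2)^{1/2}$. If $a\|Du_n\|\le1/2$, the last coordinate shows that $a/s\ge1/2$, so $F\le2a\|Du_n\|$. Since $\|Du_n\|\le2\err$ by Lemma~\ref{lem:split}, in all cases $\min\{1,F\}\le4\rel$.

Conditionally on $M$, the variable $F^2$ is a sum of squares of Gaussian polynomials of degree at most two. Fact~\ref{f:gauss} gives $\EE[F^4\mid M]\le C\,\EE[F^2\mid M]^2$. Also
\[
\EE[F^2\mid M]\ge\|M^{-1}\|_F^2+\frac{2+(\tr M^{-1})^2}{a^2}\ge cU^2,
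\qquad U:=\|M^{-1}\|_F+\frac{1+|\tr M^{-1}|}a .
\]
By Paley--Zygmund, $\kappa:=\EE\min\{1,U\}\le C\,\EE\,\rel$. It therefore suffices to prove $\psi_0\le C\kappa$ when $\kappa$ is below a small absolute constant.

By Markov's inequality, $U\le2\kappa$ with probability at least $1/2$. In particular $1/a\le2\kappa$, so Lemma~\ref{lem:trace} applies to $G=(M-\ii a)^{-1}$. On the event $U\le2\kappa$,
\[
\|G\|_F\le2\kappa,\qquad |\tr G|\le|\tr M^{-1}|+a\|M^{-1}\|_F^2\le3\kappa a .
\]
If a random variable has modulus at most $b$ with probability at least $1/2$, Chebyshev's inequality bounds its $L^2$ norm by $b$ plus three standard deviations. So \eqref{eq:conc} with $q=2$ gives
\[
g\le2\kappa+C/a^2\le C\kappa,\qquad |m|\le3\kappa a+Cg/a\le C\kappa a\le a/2 .
\]
For every $\lambda\ge a$, the number $\lambda-\ii a-m$ thus has real part at least $\lambda/2$ and modulus at most $3\lambda$. Lemma~\ref{lem:trace} now yields
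\[
\|B^{-1}\|_F\le3\|\hat R\|_F\le6g\le C\kappa,\qquad
\tr B^{-1}\le18\Re\tr\hat R\le18\Big(|m|+\frac{4g}a\Big)\le C\kappa a .
\]
The remaining eigenvalue $a$ adds at most $1/a+1/a^2\le C\kappa$ to $\psi_0$. Hence $\psi_0\le C\kappa$. \qed

\section{Conclusion, limitations, and future work}

Under Gaussian noise, the accuracy of a low-rank inverse of a PD matrix is governed by the single quantity $\Phi$. For arbitrary noise, the error is controlled by compressions of $E$ to spectral windows around zero and around the truncation point.

We have not optimized the constants, and those in the probabilistic theorems are not explicit. For non-Gaussian noise, our upper and lower bounds are proved to match only when $\sigma\sqrt n\le\min\{\lambda_n,\delta\}$. We do not know whether Theorem~\ref{thm:gauss} holds in full for independent sub-Gaussian entries of equal variance; unequal variances are known to create an additional eigenvector bias \cite{LWW}. We also leave open the exact order for indefinite $A$, for which \cite{TV} gives upper bounds.

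\appendix
\section{Classical facts used in the proofs}\label{app}

\begin{fact}[\bf Projectors \cite{Bhatia}]\label{f:proj}
For orthogonal projectors $P,P'$,
\[
\|P-P'\|=\max\{\|(I-P)P'\|,\|P(I-P')\|\}\le1 .
\]
If the ranks agree, the two norms in the maximum are equal. If $\|P-P'\|<1$, the ranks agree. Also, if matrices $Z_i$ have mutually orthogonal ranges, or mutually orthogonal row spaces, then $\|\sum_iZ_i\|^2\le\sum_i\|Z_i\|^2$.
\end{fact}

\begin{fact}[\bf Sylvester equation \cite{Bhatia,DK}]\label{f:syl}
Let $S_1,S_2$ be symmetric. Suppose that the spectrum of one lies in an interval, and the spectrum of the other is at distance at least $b>0$ from that interval. Then $\|Z\|\le\|S_1Z-ZS_2\|/b$ for every $Z$.
\end{fact}

\begin{fact}[\bf Weyl's inequality and interlacing \cite{Bhatia}]\label{f:inter}
Adding a symmetric $E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|E\|$. If $M$ is obtained from a symmetric $H$ by deleting $k$ rows and the same $k$ columns, and $\varphi:\mathbb R\to\mathbb R$ vanishes at infinity, then $|\tr\varphi(H)-\tr\varphi(M)|$ is at most $k$ times the total variation of $\varphi$.
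\end{fact}

For $k=1$, Cauchy interlacing writes the difference of traces as a sum of increments of $\varphi$ over non-overlapping intervals. The general case follows by iteration.

\begin{fact}[\bf Net bounds \cite{Versh}]\label{f:net}
Let $v^2\ge k\ge1$. Each of the following holds with probability at least $1-2e^{-v^2}$.
\begin{enumerate}
\item[(i)] If $E$ is $\sigma$-sub-Gaussian and $\Pi$ is a fixed orthogonal projector of rank $k$, then $\|\Pi E\Pi\|\le C\sigma v$.
\item[(ii)] If $V$ has $k$ columns and independent standard normal entries, and $S$ is a fixed symmetric matrix, then $\|V^\top SV-\tr S\|\le C(\|S\|_Fv+\|S\|v^2)$.
\end{enumerate}
\end{fact}

Indeed, the norm of a symmetric $k\times k$ matrix is at most twice the largest modulus of its quadratic form on a fixed set of at most $9^k$ unit vectors. Take a union bound over this set, using the definition of $\sigma$-sub-Gaussian for (i) and Bernstein's inequality for (ii).

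\begin{fact}[\bf Moment inequalities \cite{Janson,Pisier}]\label{f:gauss}
Let $\varphi$ be a real or complex Lipschitz function of a GOE matrix, with gradient taken in the Frobenius inner product. Then $\Var\varphi\le2\,\EE\|\nabla\varphi\|_F^2$, and for $q\ge2$,
\[
\|\varphi-\EE\varphi\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla\varphi\|_F\big\|_{L^q}.
\]
A polynomial $\varphi$ of degree at most two in Gaussian variables satisfies $\|\varphi\|_{L^4}\le3\|\varphi\|_{L^2}$. Finally, by the Paley--Zygmund inequality, any real random variable $F$ with $0<\EE F^4<\infty$ satisfies $\Pr(F^2\ge\frac12\EE F^2)\ge(\EE F^2)^2/(4\,\EE F^4)$.
\end{fact}

\end{document}
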